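# Covert learning and certified proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender learns covertly and at no cost. She can certify her posterior about a proxy variable, and nothing else. With finitely many states and actions, I characterize the proxies that substitute for commitment. Call the part of the state that enters her own payoff her *motive*. Her best equilibrium payoffs approach the Bayesian persuasion value in every regular game with a given motive (regularity is generic) if and only if the proxy determines the motive and either takes infinitely many values or generates unbounded beliefs. In particular, in a regular game with state-independent sender payoffs, certificates about one payoff-irrelevant event of probability $\varepsilon$ sustain the value up to $O(\varepsilon)$. I also characterize the proxies that always deliver the value exactly, and those that deliver it in every equilibrium of every regular game. Finally, among proxies that rule out no state and are accompanied by certifiable noise, the order of "more verifiability" for games with a worst action is Blackwell's.

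## 1 Introduction

Experts can seldom prove claims about the thing their audience needs to know. An auditor attests to a division's expected write-offs, while headquarters wants to know whether the division deserves investment. A rating speaks to the chance of default, while an investor cares about the whole return. A laboratory vouches for a drug's likely effect on a biomarker, while the regulator cares about survival.

These situations have three things in common. The expert has a stake in the decision. She chooses in private what to investigate. And her verifiable claims concern a *proxy*, so she can direct her research at the proxy and neglect the question of interest. This paper asks which proxies nevertheless allow her to persuade as well as if she could commit to a signal.

I study the question in the framework of Escudé (2025), where the sender's privately acquired posterior determines the messages she can use. With a binary state and a monotone payoff, he shows that she obtains the commitment value in every equilibrium, for all such payoffs and priors, exactly when each of her types can separate from all lower ones. This suggests that commitment requires fine evidence about the receiver's decision problem.

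Once the sender can learn about more than one variable, and we look at her best equilibria, the answer is different. In regular finite games it is enough to certify beliefs about *her own preferences* and about some rare event, which may be unrelated to anyone's payoff.

### 1.1 Example and overview of the results

Take the payoffs of Escudé's opening example. The state $\theta\in\{0,1\}$ equals $1$ with probability $1/4$. The sender earns $0$ if the receiver's belief is below $0.4$, earns $1$ if it lies in $[0.4,0.8)$, and earns $3$ otherwise. Under commitment she splits the prior into $0$ and $0.8$ and obtains $15/16$. Cheap talk gives her $0$. Escudé shows that a certificate stating "$\theta=1$ has probability at least $1/2$" gives her $1/2$.

Replace that certificate with one that appears useless. Let $E$ be the event that a certain stranger was born in January. It has probability $1/12$ and is independent of $\theta$. The sender can always stay silent. If her posterior probability of $E$ is at least $4/15$, she can also prove that it is.

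Suppose she runs a test that is passed exactly when $\theta=1$ *or* $E$ occurs. A pass has probability $5/16$. After a pass she assigns probability $4/15$ to $E$ and $0.8$ to $\theta=1$. She shows the certificate after a pass and is silent otherwise, so the receiver's beliefs are $0.8$ and $0$.

This is an equilibrium. Under any signal her posterior probability of $E$ averages to $1/12$. The probability $x$ with which she obtains the certificate therefore satisfies
$$
\tfrac{4}{15}\,x\le\tfrac1{12},\qquad\text{that is,}\qquad x\le\tfrac5{16}.
$$
She can worsen the meaning of the certificate as much as she likes, but she cannot send it more often. Her payoff is the commitment value, $15/16$.

It matters that she chooses what to learn. If she knew everything, she would hold the certificate exactly on $E$, and her equilibrium payoff would be $0$.

**What must be verifiable.** The general model has finitely many states and actions, arbitrary payoffs, and a proxy $z$ with an arbitrary joint distribution with the state. Fix the sender's motive, meaning the function of the state on which her payoff may depend. A game is regular if each action is the receiver's unique best response to some belief. Theorem 1 gives three necessary and sufficient conditions.

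| The commitment value is | if and only if the proxy |
|---|---|
| approached by equilibrium payoffs in every regular game with that motive | determines the motive, and has arbitrarily rare events or unbounded beliefs |
| an equilibrium payoff in every game with that motive | determines the motive and has unbounded beliefs |
| the only equilibrium payoff in every regular game with that motive | determines the state |

Unbounded beliefs means that, for each state, some realizations of the proxy make that state as close to certain as we please. Those realizations may be arbitrarily unlikely.

**One rare event.** The main step is Proposition 1. In a regular game in which the proxy determines the motive, a single event of small probability $\varepsilon$ supports an exact equilibrium that loses $O(\varepsilon)$ relative to commitment. Posterior probability on the event acts as a currency in fixed supply, and attractive messages cost more of it.

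**Unverifiable motives.** Suppose instead that the proxy is atomless and rules out no state, and that some action is worst for the sender in all states. Theorem 2 identifies the strictly obedient outcomes that are limits of equilibria in which the receiver does not randomize. They are those that arise when an informed sender buys an action at posted prices that depend on the proxy.

**More verifiability.** Theorem 3 compares proxies that rule out no state, each accompanied by certifiable independent noise. One is better for the sender in all regular games with a worst action exactly when it is more informative in Blackwell's sense.

### 1.2 Literature

The closest paper is Escudé (2025). I take from it the timing, the assumption that beliefs determine messages, and the questions of which environments replicate commitment and how environments should be ranked. Gentzkow and Kamenica (2017) study endogenous information under full verifiability, and DeMarzo, Kremer and Skrzypacz (2019) study covert test choice when results can be withheld. In these papers the evidence concerns the payoff-relevant state.

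Several papers ask when disclosure achieves the value of Kamenica and Gentzkow (2011). Titova and Zhang (2025) and Ali, Kleiner and Zhang (2026) consider an exogenously informed sender who proves facts about her type. The latter also allow payoff-irrelevant labels, which accompany relevant evidence. Arieli and Stewart (2026) obtain the commitment value, given a punishing action, when the sender privately runs experiments on the state and can prove their design and results. Dai, Fudenberg and Pei (2026) give conditions under which selective disclosure prevents it. Here the sender may be unable to prove anything about the state. When nothing at all is verifiable and her payoff is state independent, the benchmark is Lipnowski and Ravid (2020).

The force in the example is related to quotas (Jackson and Sonnenschein, 2007). Lin and Liu (2024) assume that the distribution of messages is observable. They characterize credible outcomes by cyclical monotonicity, and observe that a sender with state-independent payoffs then loses nothing from lack of commitment. Renault, Solan and Vieille (2013) and Jain (2026) enforce quotas through repeated play. In my model one message is sent once, and the quota comes from the martingale property of the sender's own beliefs. Lemma 4 is Lin and Liu's rearrangement argument, applied conditionally on the proxy. To my knowledge, the use of beliefs about a rare event as a quota and the three theorems are new.

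The proofs use prices in the manner of Dworczak and Martini (2019) and Dworczak and Kolotilin (2024), and implementability in the sense of Rochet (1987). The notion of unbounded beliefs comes from social learning (Smith and Sørensen, 2000).

**Roadmap.** Section 2 presents the model. Section 3 characterizes the proxies that replace commitment. Section 4 treats motives that cannot be verified, and Section 5 compares proxies. The longer proofs are in the appendices.

## 2 Model

The state $\theta$ lies in a finite set $\Theta$ with at least two elements. The proxy $z$ lies in a standard Borel space $Z$. The sender (she) and the receiver (he) share a prior $P$ on $\Theta\times Z$. Its marginals are $p$, which has full support, and $Q$. Write $q(\theta\mid z)$ for the probability of $\theta$ given $z$, and $Q_\theta$ for the law of $z$ given $\theta$. The states compatible with $z$ form the set
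$$
T(z)=\{\theta:q(\theta\mid z)>0\}.
$$

A *game* consists of a finite action set $A$, a sender payoff $u(a,\theta)$ and a receiver payoff $w(a,\theta)$. Actions that are optimal for the receiver at no belief are deleted. A game is *regular* if every action is uniquely optimal at some belief. Regularity is generic, since for each $a$ at most one constant added to $w(a,\cdot)$ makes $a$ optimal somewhere but uniquely optimal nowhere.

Given a function $y$ on $\Theta$, a game has *motive* $y$ if $u(a,\theta)$ depends on $\theta$ only through $y(\theta)$. Motives are *transparent* if $y$ is constant.

An *outcome* is a joint distribution $\chi$ of state and action with state marginal $p$. Let $d_{ab}(\theta)=w(a,\theta)-w(b,\theta)$. The outcome is *obedient* if
$$
\sum_\theta\chi(\theta,a)\,d_{ab}(\theta)\ge0\qquad\text{for all }a\ne b.
$$
It is *strictly obedient* if these inequalities are strict whenever $a$ has positive probability. The *commitment value* $V^*$ is the sender's largest expected payoff over obedient outcomes.

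### 2.1 Beliefs about the proxy determine messages

The sender privately and costlessly chooses a signal, which is a finite family of measurable functions $\pi_i:\Theta\times Z\to[0,1]$ summing to one. She observes realization $i$ with probability $\pi_i(\theta,z)$. Her *type* is her posterior on $\Theta\times Z$. The type space consists of all probability measures $s\ll P$, and $s_Z$ denotes the marginal of $s$ on $Z$.

A *verifiability structure* $M$ gives each type a non-empty finite set $M(s)$ of messages.

**Definition 1.** $M$ is *based on* $z$ if $M(s)$ depends only on $s_Z$. The sender *certifies* $z$ if the structure is
$$
M_z(s)=\{(s_Z,a):a\in A\}.
$$

Under $M_z$, the receiver sees a truthful statement of the sender's belief about the proxy, together with an unverifiable recommendation. The structure does not depend on the players' payoffs.

As in Escudé (2025), a certificate attests to a posterior based on everything the sender has learned. One may picture an auditor who sees her whole file, but whose mandate covers only what the file implies about $z$. This is a substantive assumption, and it differs from letting her prove the realized value of $z$.

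### 2.2 Examples of proxies

**Definition 2.** The proxy $z$

- *determines* $y$ if $y$ is constant on $T(z)$ almost surely;
- *has rare events* if $Q$ has events of arbitrarily small positive probability, or equivalently is not carried by a finite set;
- is *unbounded* if $\operatorname{ess\,sup}_z q(\theta\mid z)=1$ for every $\theta$;
- is *inconclusive* if $T(z)=\Theta$ almost surely.

**Example 1 (Full verifiability and cheap talk).** The case $z=\theta$ is Escudé's mandatory disclosure. A constant $z$ gives cheap talk. ⋄

**Example 2 (Irrelevant evidence).** A proxy independent of $\theta$ is inconclusive and determines only constant motives. If it is uniform on $[0,1]$, it has rare events. ⋄

**Example 3 (Noisy measurement).** Let $\theta\in\{0,1\}$ and let $z$ be $\theta$ plus independent normal noise. However large the variance, $z$ is unbounded. ⋄

**Example 4 (Occasional proof).** Let $z$ equal $\theta$ with a fixed positive probability, and be blank otherwise. Then $z$ is unbounded but does not have rare events. ⋄

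**Example 5 (Disclosure of interests).** Let $z$ consist of $y(\theta)$ and an independent uniform variable. It determines $y$ and has rare events. Given $y$, it says nothing further about the state. ⋄

### 2.3 Strategies and solution concept

A *plan* is a signal together with a message $m_i\in M(s_i)$ for each realization $i$ of positive probability, where $s_i$ is the resulting type. Random messages are covered by splitting realizations. Types $s_i$ with probabilities $x_i$ come from a signal exactly when $\sum_ix_is_i=P$. In particular, every plan satisfies
$$
\sum_ix_i\,(s_i)_Z=Q. \tag{1}
$$

The receiver observes only the message. An *equilibrium* consists of a plan and, for every message, a belief and a possibly mixed action, such that:

1. the plan maximizes the sender's expected payoff;
2. each action is optimal for the receiver given his belief;
3. each belief lies in the convex hull of the types able to send the message, and follows Bayes' rule on path.

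Off-path types can be assigned optimal messages because each $M(s)$ is finite. Every equilibrium outcome is obedient, so no equilibrium gives the sender more than $V^*$. Let $V(z)$ be the supremum of her equilibrium payoffs under $M_z$, with $\sup\varnothing=-\infty$.

## 3 What must be verifiable

**Theorem 1 (Proxies that replace commitment).** *Fix the prior $P$ and a motive $y$, and let the sender certify $z$.*

*(i) $V(z)=V^*$ in every regular game with motive $y$ if and only if $z$ determines $y$ and either has rare events or is unbounded.*

*(ii) $V^*$ is an equilibrium payoff in every game with motive $y$, regular or not, if and only if $z$ determines $y$ and is unbounded.*

*(iii) $V^*$ is the unique equilibrium payoff in every regular game with motive $y$ if and only if $z$ determines $\theta$.*

*The conditions in (i) and (ii) remain necessary if $M_z$ may be replaced, game by game, by any structure based on $z$.*

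The proof is in Appendix C. It does not require an action that is bad for the sender in every state.

By part (i), the proxy of Example 5 is virtually as good as commitment against every regular receiver. By part (ii), a sender with transparent motives obtains $V^*$ exactly in Examples 3 and 4, however noisy the measurement and however infrequent the proof. These conclusions hold although she is free to investigate the proxy directly.

Failure is severe. Suppose $z$ takes finitely many values and is not unbounded. The proof then gives a regular game with transparent motives in which commitment is valuable, yet every equilibrium gives the sender her lowest possible payoff.

To see why the motive must be verifiable, take two states that are compatible with the same value of $z$. The sender can exchange probability between their messages without altering any certificate. If her preferences differ between the two states, some such exchange may be profitable, and no structure based on $z$ prevents it. An arbitrarily small difference in preferences can have this effect.

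When $z$ determines the motive, these exchanges are worthless. The remaining temptation is to use attractive certificates more often. Unbounded beliefs remove it directly: behaving as if a state were more frequent than it is would require more of that state's most telling realizations than exist. Rare events remove it in a different way, described next.

### 3.1 A rare event as currency

**Proposition 1 (One rare event).** *Take a regular game whose motive is determined by $z$. There are constants $C$ and $\varepsilon_0>0$, depending only on the game and the law of $(\theta,T(z))$, with the following property. If some event $E\subseteq Z$ has probability $\varepsilon\in(0,\varepsilon_0]$, then $M_z$ has an equilibrium in which the sender's payoff is at least $V^*-C\varepsilon$.*

The proof is in Appendix B. It constructs a price $\lambda(z)$ such that a certificate for the belief $t$ pays at most $\int\lambda\,dt$, with equality on path. By (1), no plan can then earn more than $\int\lambda\,dQ$.

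The commitment problem supplies prices for states. A skeptical receiver interprets each $z$ as the cheapest state compatible with it, which deters off-path messages. At these skeptical prices, on-path messages earn non-negative rents. A high price on $E$ removes the rents, provided each message receives a share of $E$ roughly proportional to its rent.

The difficulty is that this allocation changes the receiver's beliefs, and he is typically indifferent at the commitment solution. Requiring a uniform margin of obedience would change the prices and could make off-path messages profitable. The proof therefore uses a fixed point, which gives each recommendation a margin proportional to its own rent.

Exact and mandatory disclosure of beliefs is not needed when motives are transparent.

**Corollary 1 (Irrelevant thresholds).** *Take a regular game with transparent motives. Let $z$ be a coin, independent of $\theta$, that shows heads with probability $\varepsilon\in(0,\varepsilon_0]$. There is a structure with at most $|A|$ messages, each proving only a lower bound on the probability of heads and one of them available to all types, that has an equilibrium with payoff at least $V^*-C\varepsilon$. The constants depend only on the game and $p$.*

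These are Escudé's certifiable thresholds, applied to a variable that neither player cares about.

### 3.2 Best equilibria and all equilibria

Parts (i) and (ii) of Theorem 1 concern the sender's best equilibria. If the proxy is inconclusive, there is also an equilibrium in which she learns nothing and the receiver keeps his prior about $\theta$ after every message.

Part (iii) says that only a proxy that determines the state excludes all inferior equilibria in all regular games. Its "if" direction is the familiar logic of full verifiability. Evidence about the receiver's problem is thus needed to guarantee the commitment value, but not to approach it in equilibrium.

## 4 Unverifiable motives

An inconclusive proxy determines no non-constant motive. This section describes what it can still achieve. An action $a_0$ is a *worst action* if $u(a_0,\theta)\le u(a,\theta)$ for all $a$ and $\theta$.

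**Definition 3.** A map $\varphi:\Theta\to A$ is *priced* if there is $\tau\in\mathbb R^A$ such that $\varphi(\theta)$ maximizes $u(a,\theta)-\tau(a)$ for every $\theta$. An outcome is *$z$-priced* if it results from drawing a priced map $\varphi$, with probabilities that depend only on $z$, and then playing $\varphi(\theta)$.

These are the outcomes that an intermediary could achieve by observing $z$, posting a possibly random price for each action, and letting a fully informed sender choose.

**Theorem 2 (Certificates as prices).** *Let $z$ be atomless and inconclusive, and let the game have a worst action. Let $\mathcal E$ be the closure of the set of outcomes of equilibria of $M_z$ in which the receiver does not randomize. Then:*

*(i) every outcome in $\mathcal E$ is obedient and $z$-priced;*

*(ii) every strictly obedient $z$-priced outcome is in $\mathcal E$.*

The proof is in Appendix D. Prices discipline the sender's choice but do not reduce her payoff, because she pays in probability on rare events.

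**Remark 1.** Suppose also that $z$ is independent of $\theta$, that $A$ and $\Theta$ are totally ordered, and that $u$ has strictly increasing differences. The priced maps are then the non-decreasing ones (Rochet, 1987). By the quantile coupling, their mixtures are the outcomes in which the action rises with the state in the sense of first-order stochastic dominance. Observable message frequencies sustain only comonotone outcomes in this case (Lin and Liu, 2024). Irrelevant evidence thus imposes a weaker incentive constraint than a quota on messages does.

Transparent motives remove the pricing constraint altogether.

**Corollary 2 (All obedient outcomes).** *Let $z$ be atomless and inconclusive. In a regular game with transparent motives, $\mathcal E$ is the set of all obedient outcomes.*

*Proof.* A worst action exists, and every map is priced by $\tau=u$. Every outcome is a mixture of maps, so every outcome is $z$-priced. Mixing with the outcome of Lemma 3 in Appendix A shows that strictly obedient outcomes are dense among obedient ones. Apply Theorem 2. ∎

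In these games, one structure approximates both the sender's optimum and the receiver's full-information payoff, in different equilibria.

## 5 Verifiability comparative statics

Which of two proxies would the sender rather certify? By Section 3, pure noise can be valuable, so the comparison should give both proxies the same access to it. Write $z^+=(z,\zeta)$, where $\zeta$ is uniform on $[0,1]$ and independent of $(\theta,z)$.

Fix $p$. Say that $z'$ is *more informative* than $z$ if a single Markov kernel maps the law of $z'$ given $\theta$ to the law of $z$ given $\theta$, for every $\theta$.

**Theorem 3 (More verifiability).** *For inconclusive proxies $z$ and $z'$, the following are equivalent.*

*(i) $z'$ is more informative than $z$.*

*(ii) In every game with a worst action, each equilibrium outcome under $M_{z^+}$ is an equilibrium outcome under $M_{z'^+}$.*

*(iii) $V(z'^+)\ge V(z^+)$ in every regular game with a worst action.*

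The proof is in Appendix E. The substantive step is from (iii) to (i). Regular games with transparent motives cannot distinguish the proxies, since both yield $V^*$.

The proof instead uses a sender whose payoff from any obedient outcome is close to the receiver's, but who slightly prefers to mismatch actions and states. Given the proxy, she then conveys nothing that helps him. Her value is approximately the value of the proxy in his decision problem, and Blackwell's theorem applies.

## Appendix A. Prices and skeptical responses

For multipliers $\mu=(\mu_{ab})_{a\ne b}\ge0$, define
$$
\ell_a(\theta)=u(a,\theta)+\sum_{b\ne a}\mu_{ab}d_{ab}(\theta),\qquad \ell(\theta)=\max_a\ell_a(\theta).
$$
For non-empty $T\subseteq\Theta$ and $\theta\in T$, define
$$
\lambda_0(T)=\min_{\theta'\in T}\ell(\theta'),\qquad h(\theta,T)=\ell(\theta)-\lambda_0(T)\ge0.
$$
All of these are continuous in $\mu$. Inside integrals and expectations, $T$ stands for $T(z)$.

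Linear programming duality gives
$$
V^*=\min_{\mu\ge0}\mathbb E\,\ell. \tag{2}
$$
If $a$ is a best response to a belief $\beta\in\Delta(\Theta)$, then for every $\mu$,
$$
\sum_\theta\beta(\theta)u(a,\theta)\le\sum_\theta\beta(\theta)\ell_a(\theta)\le\sum_\theta\beta(\theta)\ell(\theta). \tag{3}
$$

When $z$ determines the motive, write $u(a,z)$ for the common value of $u(a,\theta)$ on $T(z)$. Every type with marginal $t$ then obtains $\int u(a,z)\,dt$ from action $a$.

**Lemma 1 (Skeptical responses).** *Let $z$ determine the motive and fix $\mu$. For each probability measure $t\ll Q$, there is a type with marginal $t$ and a best response $a(t)$ to that type such that*
$$
\int u(a(t),z)\,dt\le\int\lambda_0(T)\,dt.
$$

*Proof.* For each $T$, pick $\theta_T\in T$ minimizing $\ell$ on $T$. Let $s$ draw $z$ from $t$ and set $\theta=\theta_{T(z)}$. Then $s\ll P$, and $\int\ell\,ds=\int\lambda_0(T)\,dt$. Apply (3) to any best response to $s$. ∎

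**Lemma 2 (Exact attainment).** *Let $z$ determine the motive, and let $\mu$ attain the minimum in (2). If $z$ is unbounded, or if $\mathbb E\,h=0$, then $V^*$ is an equilibrium payoff under $M_z$.*

*Proof.* The sender draws a recommendation according to an optimal obedient outcome, independently of $z$ given $\theta$. If $a$ has positive probability, let $\beta_a$ be the resulting posterior on $\Theta$. Her posterior on $Z$ is $t_a=\sum_\theta\beta_a(\theta)Q_\theta$, and she sends $(t_a,a)$.

The receiver obeys these messages. After any other message $(t,b)$, he adopts the belief and action of Lemma 1. His conditions hold, and the sender earns $V^*$.

Let $\bar h(\theta)=\ell(\theta)-\int\lambda_0(T)\,dQ_\theta\ge0$. By (3), the message $(t_a,a)$ pays any type that can send it at most
$$
\sum_\theta\beta_a(\theta)\ell(\theta)=\int\lambda_0(T)\,dt_a+\sum_\theta\beta_a(\theta)\bar h(\theta).
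$$
Consider a plan that sends $(t_a,a)$ with probability $x'_a$, and put $n(\theta)=\sum_ax'_a\beta_a(\theta)$. By Lemma 1 and (1), it earns at most
$$
\mathbb E\,\lambda_0+\sum_\theta n(\theta)\bar h(\theta). \tag{4}
$$

If $\mathbb E\,h=0$, then $\bar h=0$ and (4) equals $\mathbb E\,\ell=V^*$.

Suppose instead that $z$ is unbounded. By (1), $n(\theta)Q_\theta\le\sum_ax'_at_a\le Q$. Since $dQ_\theta/dQ=q(\theta\mid z)/p(\theta)$, we have $n(\theta)q(\theta\mid z)\le p(\theta)$ almost surely. Unboundedness gives $n(\theta)\le p(\theta)$. Hence (4) is at most $\mathbb E\,\lambda_0+\mathbb E\,h=V^*$. ∎

**Lemma 3.** *A regular game has a strictly obedient outcome in which every action has positive probability.*

*Proof.* For each $a$, choose a belief $\beta_a$ at which $a$ is uniquely optimal. For small $\eta>0$, the vector $p-\eta\sum_a\beta_a$ is positive. Assign the mass $\eta\beta_a$ to action $a$, and assign the remaining vector to a best response to its normalization. ∎

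## Appendix B. Proofs of Proposition 1 and Corollary 1

### B.1 Proof of Proposition 1

Assume $|A|\ge2$, since otherwise there is nothing to prove. Rescale payoffs so that $0\le u\le1$ and $|d_{ab}|\le1$. If some minimizer in (2) has $\mathbb E\,h=0$, Lemma 2 applies. Assume from now on that none does.

**Step 1: constants.** By Lemma 3, there are $\sigma>0$ and a recommendation rule $\xi^\circ(a\mid\theta)$ with
$$
\mathbb E[\xi^\circ(a\mid\theta)d_{ab}(\theta)]\ge2\sigma\qquad\text{for all }a\ne b.
$$
Let $B$ be the set of multipliers with all coordinates in $[0,2/\sigma]$. Choose $L\ge1$ such that $|\ell_a|\le L$ throughout $B$. Then $0\le h\le2L$.

The function $\mu\mapsto(\mathbb E\,\ell-V^*)+\mathbb E\,h$ is continuous. It is the sum of two non-negative terms that never vanish together. Let $4r>0$ be its minimum on $B$.

Set $\kappa=2\varepsilon/r$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$,
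$$
\varepsilon+2L\kappa\le\sigma,\qquad \frac{2L\kappa}{\sigma}+3L\varepsilon\le2r,\qquad \frac r\varepsilon\ge2L. \tag{5}
$$
The numbers $\sigma,L,r,\varepsilon_0$ depend only on the game and the law of $(\theta,T(z))$.

**Step 2: a fixed point outside $E$.** Write $\mathbb E'[X]=\mathbb E[X\mathbf 1\{z\notin E\}]$, $\mu_a=\sum_b\mu_{ab}$ and $|\mu|=\sum_a\mu_a$. A *rule* $\xi$ assigns probabilities $\xi_a=\xi(a\mid\theta,T)$ to actions, for each of the finitely many pairs with $\theta\in T$. Define
$$
U(\xi)=\mathbb E'\Big[\sum_a\xi_a\,u(a,\theta)\Big],\qquad S_{ab}(\xi,\mu)=\mathbb E'\big[\xi_a\,(d_{ab}-\kappa h)\big],
$$
where $h$ is computed at $\mu$. Also define
$$
\Lambda(\xi,\mu)=U(\xi)+\sum_{a\ne b}\mu_{ab}S_{ab}(\xi,\mu)=\mathbb E'\Big[\sum_a\xi_a\,(\ell_a-\kappa\mu_ah)\Big].
$$

There is a rule $\xi$ and a multiplier $\mu\in B$ such that:

(a) at each $(\theta,T)$, the rule $\xi$ uses only actions that maximize $\ell_a(\theta)-\kappa\mu_ah(\theta,T)$;

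(b) $\mu$ minimizes $\mu'\mapsto\sum_{a\ne b}\mu'_{ab}S_{ab}(\xi,\mu)$ over $B$.

Indeed, (a) and (b) define a correspondence from a compact convex set to itself, with closed graph and non-empty convex values. Kakutani's theorem applies.

By (a), $\xi$ maximizes $\Lambda(\cdot,\mu)$. By (b), comparing with $\mu'=0$, we have $\Lambda(\xi,\mu)\le U(\xi)\le1$. By (5), $S_{ab}(\xi^\circ,\mu)\ge2\sigma-\varepsilon-2L\kappa\ge\sigma$. Hence
$$
1\ge\Lambda(\xi,\mu)\ge\Lambda(\xi^\circ,\mu)\ge\sigma|\mu|.
$$
No coordinate of $\mu$ is therefore at its upper bound, and (b) implies
$$
S_{ab}(\xi,\mu)\ge0,\qquad\mu_{ab}S_{ab}(\xi,\mu)=0. \tag{6}
$$

A commitment-optimal rule $\xi^*$ has $U(\xi^*)\ge V^*-\varepsilon$ and $S_{ab}(\xi^*,\mu)\ge-\varepsilon-2L\kappa$. Thus
$$
U(\xi)=\Lambda(\xi,\mu)\ge\Lambda(\xi^*,\mu)\ge V^*-C\varepsilon,\qquad C=1+\frac{1+4L/r}{\sigma}. \tag{7}
$$

**Step 3: rents and margins.** By (a) and $|\mu|\le1/\sigma$, whenever $\xi_a>0$,
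$$
\ell-\frac\kappa\sigma h\le\ell_a-\kappa\mu_ah\le\ell. \tag{8}
$$
Define the rent of recommendation $a$ by
$$
R_a=\mathbb E'\big[\xi_a\,(u(a,\theta)-\lambda_0)\big].
$$
Adding $\sum_b\mu_{ab}S_{ab}=0$ gives $R_a=\mathbb E'[\xi_a(\ell_a-\kappa\mu_ah-\lambda_0)]$. Since $\kappa/\sigma\le1/2$ by (5), inequality (8) yields
$$
\tfrac12\,\mathbb E'[\xi_ah]\le R_a\le\mathbb E'[\xi_ah]. \tag{9}
$$
Together with (6), this gives
$$
\mathbb E'[\xi_ad_{ab}]\ge\kappa R_a\ge0. \tag{10}
$$

**Step 4: total rent is bounded below.** Complete $\xi$ by recommending, on $E$, a best response to the event $E$. By (10), the resulting outcome is obedient. Since $u\ge0$, it follows that $U(\xi)\le V^*$.

By (8), $U(\xi)=\Lambda(\xi,\mu)\ge\mathbb E'\ell-2L\kappa/\sigma$. Therefore
$$
\mathbb E\,\ell-V^*\le\frac{2L\kappa}{\sigma}+L\varepsilon.
$$
The definition of $r$ and (5) now give
$$
\mathbb E'h\ge\mathbb E\,h-2L\varepsilon\ge4r-\frac{2L\kappa}{\sigma}-3L\varepsilon\ge2r.
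$$
By (9), the total rent $R=\sum_aR_a$ is at least $r$.

**Step 5: allocating $E$.** Let $\bar u_a=\mathbb E[u(a,\theta)\mid z\in E]\in[0,1]$. On the interval $[R/\varepsilon,R/\varepsilon+1]$, consider the continuous function
$$
c\mapsto\sum_a\frac{R_a}{c-\bar u_a}.
$$
It is at least $\varepsilon$ at the left endpoint and at most $\varepsilon$ at the right. Choose $c$ where it equals $\varepsilon$, and put $\varepsilon_a=R_a/(c-\bar u_a)$. By (5),
$$
c\ge2L\qquad\text{and}\qquad c-\bar u_a\ge\frac r\varepsilon-1\ge\frac1\kappa.
$$
In particular, $0\le\varepsilon_a\le\kappa R_a$.

The sender's signal is a recommendation. Outside $E$ it follows $\xi$. On $E$ it equals $a$ with probability $\varepsilon_a/\varepsilon$, whatever $(\theta,z)$ is. After recommendation $a$, her posterior on $Z$ is some $t_a$, and she sends $(t_a,a)$. The receiver obeys these messages, and otherwise responds as in Lemma 1 for the multiplier $\mu$.

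**Step 6: equilibrium.** Obedience holds because, by (10), the receiver's probability-weighted gain from playing $a$ rather than $b$ is at least $\kappa R_a-\varepsilon_a\ge0$.

For the sender, define $\lambda(z)=c$ on $E$ and $\lambda(z)=\lambda_0(T(z))$ elsewhere. If $a$ is recommended with probability $x_a>0$, then
$$
x_a\int\big(u(a,z)-\lambda(z)\big)\,dt_a=R_a+\varepsilon_a(\bar u_a-c)=0.
$$
So $(t_a,a)$ pays exactly $\int\lambda\,dt_a$ to every type that can send it. Since $\lambda\ge\lambda_0$, Lemma 1 shows that every other message $(t,b)$ pays at most $\int\lambda\,dt$.

By (1), no plan earns more than $\int\lambda\,dQ$, and the proposed plan earns exactly that amount. It is therefore optimal. Its payoff is at least $U(\xi)$, so (7) completes the proof. ∎

### B.2 Proof of Corollary 1

The preceding proof gives a function $\lambda$ such that each on-path recommendation $a$ pays $\int\lambda\,dt_a$, and each skeptical response $a(t)$ pays at most $\int\lambda\,dt$. This is also true in the case $\mathbb E\,h=0$, with $\lambda=\lambda_0$. There the on-path inequalities in Lemma 2 must bind, because the total payoff is $V^*=\mathbb E\,\lambda_0$.

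For each action $a$ that is recommended on path or is a skeptical response, create a message $m_a$. Make it available to type $s$ exactly when $\int\lambda\,ds_Z\ge u(a)$. Every type has a message, namely $m_{a(s_Z)}$.

The sender keeps her signal and sends $m_a$ after recommendation $a$. The receiver answers $m_a$ with $a$. On path this is optimal as before. Off path it is supported by the type in Lemma 1 for some $t$ with $a(t)=a$, and that type can send $m_a$. No message pays more than $\int\lambda\,ds_Z$, so the sender's plan remains optimal.

Since $T(z)=\Theta$, the function $\lambda$ is either constant or larger on heads. Each availability condition is therefore a lower bound on the probability of heads. A message available to a type who is certain of tails is available to all types. ∎

## Appendix C. Proof of Theorem 1

### C.1 Sufficiency

Lemma 2 proves sufficiency in (ii). Together with Proposition 1, it proves sufficiency in (i).

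For (iii), let $z$ determine $\theta$. Then $z$ determines $y$ and is unbounded, so $V^*$ is an equilibrium payoff. Moreover, every message identifies the sender's belief about $\theta$. In any equilibrium, she can therefore deviate to induce any strictly obedient outcome. Mixing an optimal outcome with that of Lemma 3 gives strictly obedient outcomes with payoffs arbitrarily close to $V^*$. Every equilibrium payoff thus equals $V^*$.

### C.2 A rearrangement lemma

Fix an equilibrium of a structure based on $z$. Let $\alpha_i$ be the receiver's mixed response to the message sent after realization $i$, and extend payoffs linearly to mixed actions. Put $\gamma_z(\theta,i)=q(\theta\mid z)\pi_i(\theta,z)$.

**Lemma 4.** *For almost every $z$, the matrix $\gamma_z$ maximizes $\sum_{\theta,i}\gamma(\theta,i)u(\alpha_i,\theta)$ among non-negative matrices $\gamma$ with the same row and column sums.*

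*Proof.* Suppose $\gamma_z$ is not optimal. Its feasible directions form a rational polyhedral cone, and strict improvement is an open condition. So there is a rational matrix $D$, with zero row and column sums, such that
$$
\gamma_z+D\ge0\qquad\text{and}\qquad\sum_{\theta,i}D(\theta,i)u(\alpha_i,\theta)>0.
$$
If the lemma fails, countability gives one such $D$ that works on a set of positive probability.

Replace $\gamma_z$ by $\gamma_z+D$ on that set. The row sums are unchanged, so this defines a signal. The column sums are unchanged, so each realization keeps its posterior on $Z$ and can send the same message. The sender's payoff strictly rises, a contradiction. ∎

### C.3 Necessity

For a state $\theta^\circ$ and $\eta\in[0,1)$, let $G(\theta^\circ,\eta)$ be the game with $A=\{0,1\}$ and
$$
u(a,\theta)=a,\qquad w(a,\theta)=a\big(\mathbf 1\{\theta=\theta^\circ\}-(1-\eta)\big).
$$
It has motive $y$ for every $y$, it is regular if $\eta>0$, and it has $V^*\ge p(\theta^\circ)$.

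Action $1$ is optimal exactly when $\theta^\circ$ has probability at least $1-\eta$. Call a realization *favorable* if its message leads to action $1$ with positive probability. In any equilibrium with this receiver, Bayes' rule gives
$$
\Pr(\text{favorable},\ \theta\ne\theta^\circ)\le\eta. \tag{11}
$$

The next two arguments apply to every structure based on $z$.

**The proxy must determine the motive in (i) and (ii).** Suppose it does not. There are then states with $y(\theta_1)\ne y(\theta_2)$ and
$$
\omega=\int\min\{q(\theta_1\mid z),q(\theta_2\mid z)\}\,dQ>0.
$$
Take the receiver of $G(\theta_2,\eta)$, with $0<\eta<\omega/3$. Let the sender earn $0$ from action $0$. From action $1$, let her earn $k\in(1,2]$ when $y(\theta)=y(\theta_1)$, and $1$ otherwise. This game is regular, has motive $y$, and has $V^*\ge p(\theta_2)$.

Fix an equilibrium, and identify $\alpha_i$ with the probability of action $1$. By Lemma 4, for almost every $z$, if $\gamma_z(\theta_1,i)$ and $\gamma_z(\theta_2,j)$ are both positive then
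$$
k\alpha_i+\alpha_j\ge k\alpha_j+\alpha_i,
$$
so $\alpha_i\ge\alpha_j$. Let $f(\theta,z)$ be the probability of action $1$ given $(\theta,z)$. It follows that $f(\theta_1,z)\ge f(\theta_2,z)$ for almost every $z$ compatible with both states. Hence
$$
\Pr(\theta_1,a=1)+\Pr(\theta_2,a=0)\ge\omega.
$$
With (11), this gives $\Pr(\theta_2,a=1)\le p(\theta_2)-\omega+\eta$. The other states contribute at most $2\eta$ to the sender's payoff. She therefore earns at most $p(\theta_2)-\omega+3\eta<V^*$.

**The remaining conditions in (i) and (ii).** In an equilibrium of $G(\theta^\circ,\eta)$, let
$$
\nu=\sum_{i\text{ favorable}}x_i\,(s_i)_Z.
$$
I claim that if $\nu\le(1-\delta)Q$ for some $\delta\in(0,1)$, the sender's payoff is zero.

To see this, consider a signal that depends only on $z$. It produces each favorable $i$ with conditional probability
$$
\frac{x_i}{1-\delta}\,\frac{d(s_i)_Z}{dQ}(z),
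$$
and assigns the remaining probability to one further realization. Each favorable $i$ keeps its posterior on $Z$, and so can keep its message. The resulting payoff is at least the equilibrium payoff divided by $1-\delta$. This proves the claim.

Suppose $z$ is not unbounded. Then $q(\theta^\circ\mid z)\le1-\delta$ almost surely, for some $\theta^\circ$ and $\delta\in(0,1)$. In $G(\theta^\circ,0)$, inequality (11) gives $\nu\le(1-\delta)Q$. Every equilibrium payoff is zero, which completes (ii).

Suppose in addition that $Q$ is carried by a finite set. Choose $\eta>0$ below $\delta/2$ times its smallest atom. In the regular game $G(\theta^\circ,\eta)$, inequality (11) gives, at every atom,
$$
\nu(\{z\})\le(1-\delta)Q(\{z\})+\eta\le(1-\delta/2)Q(\{z\}).
$$
Every equilibrium payoff is again zero, which completes (i).

**The proxy must determine the state in (iii).** Suppose it does not. Choose $\theta^\circ$ such that $\theta^\circ\in T(z)\ne\{\theta^\circ\}$ with positive probability. The set $Z^\circ=\{z:T(z)=\{\theta^\circ\}\}$ then satisfies $Q(Z^\circ)<p(\theta^\circ)<1$. Choose $\eta>0$ with
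$$
Q(Z^\circ)<(1-\eta)p(\theta^\circ),\qquad \Pr(\theta^\circ\mid z\notin Z^\circ)<1-\eta.
$$

In $G(\theta^\circ,\eta)$, let the receiver choose $1$ after $(t,a)$ exactly when $t(Z^\circ)\ge1-\eta$. Off path, support this choice with a type that has marginal $t$ and puts no probability on $\theta^\circ$ outside $Z^\circ$.

By (1), no plan earns more than $Q(Z^\circ)/(1-\eta)$. The sender attains this amount by recommending $1$ on $Z^\circ$, and with the appropriate constant probability outside it. The receiver's on-path responses are optimal by the choice of $\eta$. This is an equilibrium with payoff below $p(\theta^\circ)\le V^*$. ∎

## Appendix D. Proof of Theorem 2

**Part (i).** Take an equilibrium in which each $\alpha_i$ is a pure action. By Lemma 4 and linear programming duality, for almost every $z$ there are numbers $\tau_z(i)$ such that $\gamma_z(\theta,i)>0$ only if $i$ maximizes $u(\alpha_i,\theta)-\tau_z(i)$.

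Price each action at the least $\tau_z(i)$ among the realizations that induce it, and give the other actions prohibitive prices. Every action played with positive probability at $(\theta,z)$ is then optimal at these prices. Given $z$, draw $\varphi(\theta)$ from the conditional action distribution at $(\theta,z)$, independently across states. The map $\varphi$ is priced almost surely, and it reproduces the outcome.

It remains to check closedness. The set of priced maps is finite. The kernels from $Z$ to this set form a weak-* compact subset of a finite product of copies of $L^\infty(Q)$, and the outcome is a weak-* continuous function of the kernel. The set of $z$-priced outcomes is therefore compact. Obedience is also preserved under limits.

**Part (ii).** I use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless measures and finitely many non-negative measurable functions summing to one, there is a measurable partition whose indicator functions have the same integrals under all the measures.

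Apply it to the measures $Q_\theta$. The target outcome is then generated by a measurable assignment $z\mapsto\varphi_z$ of priced maps.

Subtract $u(a_0,\theta)$ from the sender's payoff, which changes no incentives. Now $u\ge0$ and $u(a_0,\cdot)=0$. For each priced map $\varphi$, choose supporting prices $\tau_\varphi$. Add a constant to them so that
$$
\psi_\varphi(\theta)=\max_a\,[u(a,\theta)-\tau_\varphi(a)]
$$
has minimum zero over $\theta$. Evaluating at a minimizing state shows that $\tau_\varphi\ge0$.

For the actions $a$ used in the target outcome, choose disjoint events $E_a\subseteq Z$ of positive probability. Let $E$ be their union. The signal recommends $a$ on $E_a$, and recommends $\varphi_z(\theta)$ outside $E$. As $Q(E)\to0$, its outcome converges to the target. It uses the same actions as the target, so it is strictly obedient when $Q(E)$ is small.

After recommendation $a$, the sender sends $(t_a,a)$, where $t_a$ is her posterior on $Z$, and the receiver obeys. After any other message $(t,b)$, he plays $a_0$. This is supported by the product of $t$ and a belief at which $a_0$ is optimal. That product is a type because $z$ is inconclusive.

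To check the sender's incentives, set
$$
c_a=\frac{\mathbb E\big[\tau_{\varphi_z}(a)\,\mathbf 1\{z\notin E,\ \varphi_z(\theta)=a\}\big]}{Q(E_a)}\ge0.
$$
Define functions $\Psi(\theta,z)$ and $\tau(a,z)$ as follows.

- Outside $E$, let $\Psi=\psi_{\varphi_z}(\theta)$ and $\tau(a,z)=\tau_{\varphi_z}(a)$.
- On $E_b$, let $\Psi=u(b,\theta)+c_b$ and $\tau(b,z)=-c_b$, and let $\tau(a,z)=\max u$ for $a\ne b$.

Then $\Psi\ge0$ and
$$
u(a,\theta)\le\Psi(\theta,z)+\tau(a,z),
$$
with equality where $a$ is recommended. By the choice of $c_a$, we also have $\int\tau(a,z)\,dt_a=0$.

Any type $s$ that can send $(t_a,a)$ thus earns at most $\int\Psi\,ds$ from it, with equality on path. An off-path message earns $0\le\int\Psi\,ds$. No plan earns more than $\int\Psi\,dP$, and the proposed plan earns exactly that amount. ∎

## Appendix E. Proof of Theorem 3

**(i) implies (ii).** A Markov kernel into a standard Borel space can be generated by a measurable function of its argument and an independent uniform variable. So there is a measurable $F$ such that $(\theta,F(z'^+))$ has the same law as $(\theta,z^+)$.

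Take an equilibrium under $M_{z^+}$. Merge the realizations that send the same message $m=(t_m,a_m)$, and call the merged signal $(\pi_m)$. This changes neither payoffs nor the receiver's beliefs.

Under $M_{z'^+}$, use the signal $\pi_m(\theta,F(\cdot))$. Realization $m$ gives the same belief about $\theta$ as before. It gives a belief $t'_m$ about $z'^+$ whose image under $F$ is $t_m$. The messages $(t'_m,a_m)$ are therefore distinct. Let the receiver answer them as he answered $m$, and answer all others with the worst action, supported as in Appendix D.

Given any deviating plan, push its types forward by $(\theta,z'^+)\mapsto(\theta,F(z'^+))$. They average to the original prior, so they come from a signal in the original game. The image of a type sending $(t'_m,a_m)$ can send $m$ and earn the same payoff. The image of any other type earns at least the worst action's payoff, whatever it sends. A profitable deviation would thus give one in the original equilibrium.

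**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose $z'$ is not more informative than $z$. By Blackwell's (1953) theorem, some decision problem with finitely many decisions has a strictly higher value when $z$ is observed than when $z'$ is. Let $w_0:J\times\Theta\to[0,1]$ be its payoff function, and let $W>W'$ be the two values.

*The receiver.* Fix $\eta\in(0,1)$. Let $N\subseteq\Delta(\Theta)$ be a finite set within Euclidean distance $\eta$ of every belief, and let $e_\theta$ be the belief certain of $\theta$. For $a=(j,g)\in J\times N$, set
$$
w(a,\theta)=w_0(j,\theta)-\eta\|g-e_\theta\|^2+c_a,\qquad c_a\in[0,\eta^3].
$$
Then $|w-w_0|\le2\eta$.

Choose the constants so that, almost surely, no two actions tie at the belief $q(\cdot\mid z)$. This only requires each difference $c_a-c_b$ to avoid a countable set. The actions then have distinct payoff vectors, so beliefs with a unique best response are dense. Deleting the actions that are nowhere uniquely optimal therefore leaves the receiver's value at each belief unchanged, and makes the game regular.

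At belief $\beta$, the expectation of $\|g-e_\theta\|^2$ is $\|g-\beta\|^2+1-\|\beta\|^2$. If $(j,g)$ is optimal at $\beta$, comparison with $(j,g')$, for $g'\in N$ nearest to $\beta$, gives
$$
\|g-\beta\|\le\sqrt2\,\eta. \tag{12}
$$

*The sender.* Choose distinct numbers $k(a)$, with $k(j,g)$ within $\eta$ of $\sum_\theta g(\theta)w_0(j,\theta)$. Set
$$
u(a,\theta)=k(a)-\delta\,w(a,\theta).
$$
Take $\delta\in(0,\eta)$ small enough that the action with the least $k$ is a worst action. Apply (12) to the posterior associated with each action. It shows that, in every obedient outcome, the players' expected payoffs differ by at most $K\eta$, where $K$ depends only on $|\Theta|$.

*An upper bound under $z'^+$.* Fix an equilibrium and condition on the proxy. By Lemma 4, almost surely the sender weakly prefers the joint distribution of state and realization to the product of its marginals. The expectation of $k$ is the same under both, so the receiver weakly prefers the product.

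Under the product, he earns at most the value of his best response to the proxy alone. His equilibrium payoff is therefore at most $W'+2\eta$, and
$$
V(z'^+)\le W'+(K+2)\eta.
$$

*A lower bound under $z^+$.* Consider the outcome in which the action is the best response to $q(\cdot\mid z)$. It is strictly obedient because ties have probability zero. It is $z^+$-priced because constant maps are priced. It gives the receiver at least $W-2\eta$. Since $z^+$ is atomless and inconclusive, Theorem 2 yields
$$
V(z^+)\ge W-(K+2)\eta.
$$
For small $\eta$, the two bounds contradict (iii). ∎
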